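# Fixed-Time Control of Multi-Robot Systems: What a Given Number of Behaviors Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the fixed-time guarantees of a behavioral controller depend on the number $m$ of behaviors available to its supervisor. The team consists of $n$ single-integrator point robots in obstacle-free $\mathbb R^k$, $k\ge2$, which must never coincide and should keep a safety distance $d$. A behavior is any locally bounded feedback law for the team, possibly dynamic or discontinuous, and is judged by all its Filippov solutions. The supervisor sees the whole initial configuration and selects one behavior. Under a speed limit, the optimal worst-case time to restore the safety distance is shown to be of order $n/m+n^{1/k}$. For $m=1$ this time is found exactly, and a memoryless local law comes arbitrarily close to it. Next, for every scheme that keeps the team safe and every deadline, at least $r=\lfloor (n-1)/m\rfloor$ robots miss their places in a time-varying formation in the worst case. If speed is unconstrained and the formation is known in advance, with spacing uniformly larger than $(r+1)d$, then $m$ distributed behaviors attain exactly this number.

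## I. Introduction

Robot teams used for inspection, monitoring or rescue often work against a deadline. By a time fixed in advance, they must be at safe distances from each other and in formation, wherever they started. It is therefore important to know which deadlines a control architecture can guarantee.

The behavioral approach merges elementary tasks by priority into composite behaviors, among which a supervisor chooses [1]. Zhou, Cheng, Xia and Liu [2] combined this approach with fixed-time stability [3]. They designed a collision avoidance velocity, which expels a robot from a repulsive zone, and merged it with a formation velocity. They left input constraints for future work. The second-order extension [4] adds a special rule for states at which the two velocities cancel. This raises a basic question: how much can one merged law guarantee, and how much does each additional rule gain?

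Almost global navigation laws, such as [5], do not answer this question. For a continuous flow, the initial conditions that meet a deadline form a closed set, so a null set cannot be discarded. Topological robotics counts the continuous rules needed to complete a task [6]–[8]. For example, $n$ rules are necessary and sufficient to bring $n$ points to a fixed configuration [7]. These counts involve neither time nor partial success. In the other direction, Demaine et al. [9] reconfigure $n$ planar disks in time of the order of the largest travel distance plus $\sqrt n$, with no limit on the number of rules. Closest to the single-behavior case are [10], [11], where a straight chain of all $n$ spheres marks the container size at which the topology of the configuration space changes.

The present work differs by treating the number $m$ of behaviors as a resource, and it gives matching bounds for every $m$ in free space.

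- With bounded speed, the optimal settling time of collision avoidance has order $n/m+n^{1/k}$ (Theorem 1). A single law therefore needs time linear in $n$, even with global information, memory and sliding modes.
- In the worst case, at least $r=\lfloor (n-1)/m\rfloor$ robots miss a formation deadline. With unconstrained speed, this number is attained for known formations whose spacing uniformly exceeds $(r+1)d$ (Theorem 2).

To the author's knowledge, neither trade-off was known. The lower bounds use the cup-product argument of Lusternik–Schnirelmann theory [12] together with the straight chains of [10], [11]. The upper bounds use shifted copies of one construction, in the spirit of Ostrand's covers [13]. They also borrow the slicing of a team from [9] and the use of private lanes from planners such as [14]. The main work is to make these motions continuous in the initial configuration, at a cost proportional to the number of ties between robots.

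Section II gives the model, Section III the results, Section IV an example, and Section V the conclusions. The two theorems are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $\mathrm{sat}(x)=\min\{x_+,1\}$. The $l$-th coordinate of $q_i\in\mathbb R^k$ is $q_i^l$. The first basis vector is $e_1$, the all-ones vector is $\mathbf 1$, and the unit sphere is $S^{k-1}$.

## II. Preliminaries and Problem Setting

### A. Filippov Solutions

Consider
$$\dot x=f(x),\qquad x\in\Omega, \tag{1}$$
where $\Omega$ is open and $f$ is measurable and locally bounded. Solutions are taken in the sense of Filippov. Time dependence is included by making a clock part of the state.

Let $f_\delta$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\delta$. Solutions of $\dot x=f_\delta(x)$ are approximate solutions of (1) in Filippov's sense. His compactness and approximation theorems thus give the following fact.

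**Lemma 1** ([15, §§7–8]). *Suppose that all maximal solutions of (1) from $x^0$ exist on $[0,T]$ and lie in an open set $G$ at time $T$. Then there is $\delta_0>0$ such that, whenever $\delta<\delta_0$ and $\|x(0)-x^0\|<\delta_0$, the solution of $\dot x=f_\delta(x)$ exists in $\Omega$ on $[0,T]$ and satisfies $x(T)\in G$.*

### B. Problem Setting

Consider $n\ge2$ robots
$$\dot p_i=v_i,\qquad p_i\in\mathbb R^k,\quad k\ge2 .$$
Let $\mathcal C$ be the set of configurations $p=(p_1,\dots,p_n)$ with distinct positions. Write $p_{ij}=p_i-p_j$, $u_{ij}=p_{ij}/\|p_{ij}\|$ and $u_{ii}=0$. A configuration is *safe* if $\|p_{ij}\|\ge d$ for all $i\ne j$. As in [2], robots may start inside each other's repulsive zones of radius $d$.

**Definition 1.** A *behavior* is a closed-loop system (1) with state $x=(p,z)\in\Omega\subset\mathcal C\times\mathbb R^{n_z}$, where the initial internal state $z(0)$ is a continuous function of $p(0)$. An *$m$-behavior scheme* consists of $m$ behaviors and a *supervisor*. The supervisor is an arbitrary map that assigns a behavior to each allowed initial configuration. All maximal solutions of the assigned behavior from that configuration must exist on $[0,\infty)$, and every guarantee must hold for all of them.

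**Remark 1.** One behavior may contain estimators, null-space projections, sign functions and nearest-neighbor switching. The number $m$ counts choices of the whole team. For instance, a controller that makes $b$ binary choices of feedback law at fixed instants, with unique solutions in between, is a scheme with $m=2^b$.

Two tasks are considered.

*Collision avoidance under input constraints.* Fix $\bar v>0$ and $0\le d_0<d$, and allow all initial configurations whose distances exceed $d_0$. Let $T^*(n,m)$ be the infimum of the times $T$ for which some $m$-behavior scheme keeps $\|v_i\|\le\bar v$ and makes the team safe for all $t\ge T$.

*Formation at a deadline.* Fix $T>0$ and $C^1$ *slots* $g_i(t)$, such as the position of a virtual leader plus a time-varying offset. The aim is to keep the team safe and to have $p_i(t)=g_i(t)$, $t\ge T$, for as many robots as possible. Initial distances are unbounded, so no speed limit is imposed in this task.

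## III. Fixed-Time Behavioral Control

### A. Forced Alignments and Tie Breaking

The first lemma shows that every scheme sometimes lines robots up. Let $M=(S^{k-1})^{n-1}$, and define $\beta:\mathcal C\to M$ by $\beta(p)=(u_{21},u_{32},\dots,u_{n,n-1})$.

**Lemma 2.** *Let $\iota:M\to\mathcal C$ be continuous, with $\beta\circ\iota$ homotopic to the identity. Let $I_1,\dots,I_m$ be disjoint nonempty subsets of $\{1,\dots,n-1\}$, let $e\in S^{k-1}$, and let $T>0$. Every $m$-behavior scheme defined on $\iota(M)$ has a solution starting in $\iota(M)$ such that, for some $a$,*
$$u_{i+1,i}(T)=e\quad\text{for all } i\in I_a. \tag{2}$$

*Proof.* Suppose not. The states at which (2) fails for every $a$ form an open set $G$. Apply Lemma 1 at each point of $\iota(M)$ to the behavior selected there. Since $M$ is compact, we obtain a single $\delta>0$ and an open cover $U_1,\dots,U_m$ of $M$ such that the smoothed behavior $a$ carries $\iota(U_a)$ into $G$ at time $T$. Its flow is continuous and keeps $p$ in $\mathcal C$.

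Let $\pi_a:M\to(S^{k-1})^{I_a}$ be the projection, and let $\omega_a$ be the top cohomology class of its target, with $\mathbb Z_2$ coefficients. The map $\pi_a$ is homotopic to $\pi_a\circ\beta\circ\iota$. On $U_a$, the flow deforms the latter into a map that misses $(e,\dots,e)$. The class $\omega_a$ vanishes on the complement of a point, so $\pi_a^*\omega_a$ vanishes on $U_a$ and lifts to $H^*(M,U_a)$.

The product of these $m$ classes then lifts to $H^*(M,\bigcup_aU_a)=0$. But the sets $I_a$ are disjoint, so the product is nonzero by the Künneth formula. This is a contradiction. ∎

To obtain such a map $\iota$, take lengths $\ell_i>0$, any two of which differ by a factor of at least 3. For $b\in M$, set
$$p_1=0,\qquad p_{i+1}=p_i+\ell_ib_i. \tag{3}$$
For $i<j$, the distance $\|p_{ij}\|$ is between $\frac12$ and $\frac32$ times $\max\{\ell_i,\dots,\ell_{j-1}\}$. Hence $p\in\mathcal C$, and $\beta(p)=b$.

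In both designs below, the $m$ behaviors differ only through the offsets
$$c_{ia}=n(a-1)m^{i-1},\qquad 0\le c_{ia}<\bar c:=nm^n .$$
The next lemma shows that the behaviors share a total of at most $n-1$ independent ties.

**Lemma 3.** *Let $x\in\mathbb R^n$ and $h>0$. For $a=1,\dots,m$, let the graph $G_a$ join $i\neq j$ when*
$$|x_i+hc_{ia}-x_j-hc_{ja}|<h.$$
*If $G_a$ has $n-\rho_a$ components, then $\sum_a\rho_a\le n-1$.*

*Proof.* Color a spanning forest of $G_a$ with color $a$. It has $\rho_a$ edges. If $\sum_a\rho_a\ge n$, the resulting multigraph has a cycle with distinct vertices $i_1,\dots,i_\nu$, where $2\le\nu\le n$. This cycle uses at least two colors.

Let $a_t$ be the color of the edge from $i_t$ to $i_{t+1}$, with cyclic indices. Summing the edge differences cancels the $x_i$ and gives
$$\Big|\sum_t(a_{t-1}-a_t)\,m^{i_t-1}\Big|<\frac{\nu}{n}\le1 .$$
The sum is an integer. It is nonzero, because the lowest power with a nonzero coefficient has a coefficient not divisible by $m$. This is a contradiction. ∎

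Ties are resolved with a weighted version of the field known in statistics as the spatial rank.

**Lemma 4.** *Let $p\in\mathcal C$, $\theta_l\ge0$ and $\xi_i=\sum_l\theta_lu_{il}$. Then $u_{ij}^\top(\xi_i-\xi_j)\ge\theta_i+\theta_j$ for $i\ne j$.*

*Proof.* For $l\ne i,j$, convexity of $\|\cdot-p_l\|$ gives $p_{ij}^\top(u_{il}-u_{jl})\ge0$. The terms $l=i$ and $l=j$ contribute $\theta_i+\theta_j$. ∎

A *move by $\xi$* is the straight motion from $p$ to $p+\xi$ at constant velocity. If $u_{ij}^\top(\xi_i-\xi_j)\ge c\ge0$, then $\|p_{ij}\|$ is nondecreasing during the move and grows by at least $c$.

### B. Collision Avoidance Behavior

For $s\ge2$, define the task errors $y_{ij}=(1/\|p_{ij}\|-1/d)_+$ and
$$V=\sum_{i<j}y_{ij}^s,\qquad F_i=-\nabla_{p_i}V=s\sum_{j\ne i}\frac{y_{ij}^{s-1}}{\|p_{ij}\|^2}\,u_{ij}.$$
Consider the velocity
$$v_i=\bar v\,F_i/\|F_i\|,\qquad v_i=0\ \text{ if }F_i=0. \tag{4}$$
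This law is related to the dispersion laws of [16] and the normalized gradient flows of [17]. It uses only the relative positions of the teammates inside the robot's own repulsive zone.

**Lemma 5.** *Under (4), every solution whose initial distances exceed $d_0$ stays in $\mathcal C$, and is safe for all*
$$t\ge\frac{(n-1)(n^{2/s}d-d_0)}{2\bar v}.$$

*Proof.* Each $F_i$ is continuous, so $\dot V=-\bar v\sum_i\|F_i\|\le0$ along every Filippov solution. Hence solutions stay in $\mathcal C$ and exist for all time.

Let $W=V^{1/s}$, and take all $\theta_l=1$ in Lemma 4, so that $\|\xi_i\|\le n-1$. Then
$$
\begin{aligned}
(n-1)\sum_i\|F_i\|\ge\sum_iF_i^\top\xi_i&\ge2s\sum_{i<j}y_{ij}^{s-1}\Big(y_{ij}+\frac1d\Big)^2\\
&\ge2s\,n^{-2/s}\,W^{s-1}\Big(W+\frac1d\Big)^2 .
\end{aligned}\tag{5}
$$
The last step expands the square and uses $\sum y_{ij}^{s-1}\ge W^{s-1}$ and $\sum y_{ij}^{s+1}\ge n^{-2/s}W^{s+1}$.

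While $W>0$, the quantity $(W+1/d)^{-1}$ therefore increases at a rate of at least $2\bar vn^{-2/s}/(n-1)$. Initially it is at least $n^{-2/s}d_0$. It cannot exceed $d$, and it equals $d$ exactly when the team is safe. ∎

The first main result shows that no single behavior improves on the limit $s\to\infty$ of this local law. It also gives the gain from further behaviors.

**Theorem 1.** *For all $n\ge2$, $m\ge1$ and $k\ge2$,*
$$\frac{d-d_0}{2\bar v}\Big(\max\Big\{\Big\lfloor\frac nm\Big\rfloor,\,n^{1/k}\Big\}-1\Big)\le T^*(n,m)\le13k^2\,\frac d{\bar v}\Big(\frac nm+n^{1/k}\Big). \tag{6}$$
*The upper bound is achieved by a scheme under which $\min\{\|p_{ij}\|,d\}$ is nondecreasing for every pair. Moreover,*
$$T^*(n,1)=\frac{(n-1)(d-d_0)}{2\bar v}. \tag{7}$$

The proof is in Appendix A.

**Remark 2.** For fixed $k,d,d_0,\bar v$, the two sides of (6) have the same order. Reaching the packing order $n^{1/k}$ thus takes on the order of $n^{1-1/k}$ behaviors, and this many suffice. Unlike (4), the behaviors used for the upper bound in (6) are computed from the whole initial configuration.

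### C. Cooperative Behavior

For the formation task, let $r=\lfloor(n-1)/m\rfloor$.

**Assumption 1.** The slots are known in advance, and there is $d'>d$ such that $\|g_i(t)-g_j(t)\|\ge D:=(r+1)d'$ for all $i\ne j$ and $t\ge T$.

Choose the axes so that the numbers $g_i^1(T)$ are distinct. Choose $\kappa'\ge1$ such that $\kappa'|g_i^1(T)-g_j^1(T)|\ge D$ for $i\ne j$, and put $\kappa=1+2D(\bar c+1)/d$. Behavior $a$ divides $[0,T]$ into six equal stages. The first two spread the team out.

1. Apply $v_i=KF_i$, with $s=2$ and $K=3n^5d^4/T$. Call the final configuration $q$.
2. Move from $q_i$ to $\kappa q_i+Dc_{ia}e_1$.

The other four stages define a nominal trajectory $\gamma_i$. It starts at $p_i(T/3)$ and consists of straight moves.

3. Change the second coordinate to $iD$.
4. Change the first coordinate to $\kappa'g_i^1(T)$.
5. Move to $\kappa'g_i(T)$.
6. Move to $g_i(T)$.

For $t\ge T$, set $\gamma_i=g_i$. Call robot $j$ *conflicted* if $\|\gamma_i(t)-\gamma_j(t)\|<D$ for some $i<j$ and some $t\ge T/3$.

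**Lemma 6.** *Let Assumption 1 hold and $p(0)\in\mathcal C$. Stages 1 and 2 keep the team in $\mathcal C$, keep an initially safe team safe, and end with all distances at least $D$. For at least one $a$, at most $r$ robots are conflicted.*

*Proof.* The law of Stage 1 is locally Lipschitz, does not increase $V$, and vanishes at safe configurations. Thus $q$ is determined by $p(0)$ and does not depend on $a$. By (5),
$$\dot V=-K\sum_i\|F_i\|^2\le-KV^3/n^5 .$$
Hence $V(T/6)^2\le3n^5/(KT)=d^{-4}$, so all distances in $q$ are at least $d/2$. In Stage 2, every distance is nondecreasing and grows by at least $(\kappa-1)d/2-D\bar c=D$.

The nominal positions are at least $D$ apart in the second coordinate during Stage 4, and in the first coordinate during Stage 5. From then on, they are at least $D$ apart by Assumption 1.

Conflicts can therefore arise only in Stage 3. There they require an edge of the graph $G_a$ of Lemma 3, with $x_i=\kappa q_i^1$ and $h=D$. The smallest index in a component of $G_a$ is not conflicted, so at most $\rho_a$ robots are. By Lemma 3, $\rho_a\le r$ for some $a$. ∎

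### D. Merged Desired Velocities

For distances larger than $d$, define the barrier
$$U=\sum_{i<j}\phi(\|p_{ij}\|),\qquad \phi(x)=\Big(\frac1{x-d}-\frac1{d'-d}\Big)_+^2,\qquad R_i=-\nabla_{p_i}U .$$
For $t\ge T/3$, the two tasks are merged as
$$
\begin{aligned}
v_j&=\dot\gamma_j+\theta_jR_j,\\
\dot\theta_j&=\sum_{i<j}\big(D-\|p_{ij}\|\big)_+\big(D-\|\gamma_i-\gamma_j\|\big)_+,\qquad\theta_j(T/3)=0 .
\end{aligned}\tag{8}
$$
Only conflicted robots ever activate avoidance, and once they do, they give way to all teammates.

These behaviors are *distributed* in the following sense. Each robot uses the design constants, a common clock and frame, and its own index, position and slot. It exchanges data only with robots within distance $D$. The choice of $a$ is left to the supervisor.

**Theorem 2.** *Let $n\ge2$, $m\ge1$, $k\ge2$, $T>0$ and $r=\lfloor(n-1)/m\rfloor$.*

*(a) Consider any slots, and any $m$-behavior scheme that is safe at time $T$ from every safe initial configuration. For some solution with a safe initial configuration, at least $r$ robots satisfy $\|p_i(T)-g_i(T)\|\ge d/2$, and the largest error is at least $rd/2$.*

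*(b) Under Assumption 1, the $m$ distributed behaviors above have a supervisor such that, from every $p(0)\in\mathcal C$, at least $n-r$ robots satisfy $p_i(t)=g_i(t)$ for all $t\ge T$. The whole team is safe for $t\ge T/3$, and for all $t\ge0$ if it starts safe.*

The proof is in Appendix B.

**Remark 3.** We have $r=0$ exactly when $m\ge n$, in agreement with the count for points in [7]. In particular, a global guarantee of the kind stated in [2, Theorem 1] cannot be delivered by one behavior in the sense of Definition 1. In the worst case, one behavior places at most one robot on time.

**Corollary 1.** *Add one point obstacle with a known $C^1$ trajectory $o(t)$, and count it as a teammate in the definitions of $\mathcal C$ and of safety. Then Theorem 2 holds with $r=\lfloor n/m\rfloor$, where Assumption 1 includes $o(t)$ among the slots. The behaviors are no longer claimed to be distributed.*

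*Proof.* Regard the obstacle as an extra robot whose slot is $o(t)$.

For (a), translate each configuration (3) so that this robot starts at $o(0)$. This does not change $\beta$, so the proof in Appendix B applies. The extra robot has zero error, so the $r$ late robots are real ones.

For (b), give the extra robot index 1 and simulate the scheme for $n+1$ robots internally, with positions $\hat p$. Set $p_i=\hat p_i+o-\hat p_1$. This preserves all distances. The shift vanishes at $t=0$, and it vanishes for $t\ge T$ because $\theta_1\equiv0$. ∎

## IV. Illustrative Example

The values below follow from the theorems and are not simulated. Take the six robots of [2] without the obstacles. Their slots form a moving hexagon of side 3 m, and $d=2$ m. Theorem 2(a) gives the following worst-case counts.

| Behaviors $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Robots at least 1 m from their slots (lower bound) | 5 | 2 | 1 | 1 | 1 | 0 |

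Assumption 1 holds for $m=6$, so six behaviors are necessary and sufficient for exact fixed-time formation. If the side exceeds 12 m, every entry is attained.

Next, take $n=1000$, $k=3$, $d_0=1$ m, $d=2$ m and $\bar v=1$ m/s. The packing term in (6) rules out only settling times below 4.5 s. By (7), the optimal settling time of a single behavior is 499.5 s. The constant $13k^2$ has not been optimized, and the upper bound in (6) improves on (7) only for larger teams.

## V. Conclusions

The number of behaviors limits what a fixed-time controller can guarantee. In free space with bounded speed, $m$ behaviors restore the safety distance in an optimal time of order $n/m+n^{1/k}$. With unconstrained speed and under Assumption 1, the optimal worst-case number of robots that miss a formation deadline is exactly $\lfloor(n-1)/m\rfloor$. The sharp constant in (6) for $m>1$, the exact count for tighter formations, and upper bounds with several obstacles are not settled here.

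## Appendix A: Proof of Theorem 1

### Lower bound

Let a scheme be safe at time $T$, and let $\varepsilon>0$.

Suppose first that $\nu=\lfloor n/m\rfloor\ge2$. Form $m$ disjoint groups of $\nu$ consecutive robots, and let $I_a$ index the $\nu-1$ links inside group $a$. In (3), take $\ell_i\le\varepsilon$ on these links and $\ell_i\ge4nd$ on all others. Then move each grouped robot by $\frac{d_0}2\sum_ju_{ij}$, where the sum runs over its own group.

By Lemma 4, the distances within a group do not decrease, and they end above $d_0$. All other distances stay at least $nd$. The move is therefore a homotopy in $\mathcal C$, and it ends in a family $\iota$ of allowed initial configurations to which Lemma 2 applies.

In this family, each group has diameter at most $(\nu-1)d_0+2\varepsilon$. By Lemma 2, for some solution one group stands in single file at time $T$. By safety, this file has length at least $(\nu-1)d$. Hence
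$$(\nu-1)d\le(\nu-1)d_0+2\varepsilon+2\bar vT .$$

For the second term, let $\varrho$ be the least radius of a ball containing $n$ points at mutual distances at least 1. Comparing volumes gives $\varrho\ge(n^{1/k}-1)/2$. Starting from an optimal arrangement scaled by $d_0+\varepsilon$, we get
$$\varrho d\le\varrho(d_0+\varepsilon)+\bar vT.$$

Letting $\varepsilon\to0$ proves the lower bound in (6). When $\lfloor n/m\rfloor\le1$, the second term alone suffices. Together with Lemma 5 for $s\to\infty$, the lower bound also proves (7).

### Upper bound

Rescale so that $d=\bar v=1$. Behavior $a$ stores $p(0)$ and performs $k+2$ moves whose displacements are continuous functions of $p(0)$. Each move has a fixed duration, equal to the bound on its length obtained below. This defines a behavior with unique solutions, which respects the speed limit whenever it is selected.

**Step 1: Reducing the ties.** Move robot $i$ by
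$$\frac1n\sum_ju_{ij}+hc_{ia}\mathbf 1,\qquad h=\frac1{nk\bar c}.$$
The second term has norm at most $1/n$. So the move has length at most 1, and by Lemma 4 no distance decreases. Call the result $q$, and set
$$\tau=\frac h2,\qquad \theta_i=\mathrm{sat}\Big(2-\frac1\tau\min_{j\ne i,\ l}|q_i^l-q_j^l|\Big).$$
Robot $i$ is *tied* if $\theta_i=1$, and *free* otherwise. In $q$, a free robot differs from every other robot by more than $\tau$ in every coordinate.

Apply Lemma 3 to each of the $k$ coordinates. If $\theta_i>0$, then $i$ is not isolated in one of the $k$ graphs of behavior $a$. A graph with $n-\rho$ components has at most $2\rho$ non-isolated vertices. Summed over all behaviors, $\sum_i\theta_i$ is therefore at most $2k(n-1)$. The supervisor selects an $a$ with
$$\sum_i\theta_i\le\Theta:=2kn/m .$$
In particular, at most $\Theta$ robots are tied.

**Step 2: Separating the free robots.** Let $L=\lceil n^{1/k}\rceil$, $N_l=L^{k-l}$ and $\eta_l=2-l/k$. For $l=1,\dots,k$, move $l$ changes only coordinate $l$.

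After move $l$, measure the step between two robots by the maximum norm in the first $l$ coordinates. Let $\mu_l(i,j)$ be the minimum, over all chains of robots from $i$ to $j$, of the largest step in the chain. Put $\mu_0=0$. Each $\mu_l$ is continuous in the configuration and satisfies
$$\mu_l(i,j)\le\max\{\mu_l(i,i'),\mu_l(i',j)\}. \tag{9}$$
We construct the moves inductively so that the following holds.

> $(P_l)$ Each set $B_l(i)=\{j:\mu_l(i,j)<\eta_{l-1}\}$ contains at most $N_l+1$ free robots, and at most one if $l=k$.

Property $(P_0)$ holds because $n\le N_0$. Assume $(P_{l-1})$, and define
$$w_{ij}=\mathrm{sat}\big(k(\eta_{l-2}-\mu_{l-1}(i,j))\big),\qquad\sigma_j(x)=\mathrm{sat}\big((x-q_j^l)/\tau\big).$$
Let $\Psi(y)$ be the length of $[0,y]\cap\bigcup_{t\in\mathbb Z}[tN_l,tN_l+1]$. In move $l$, robot $i$ travels along axis $l$ by $\Delta_i(q_i^l)$, where
$$S_i(x)=\sum_jw_{ij}\sigma_j(x),\qquad\Delta_i(x)=4\Psi(S_i(x))+2\sum_jw_{ij}\theta_j\sigma_j(x).$$
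The first term opens a gap after about every $N_l$ robots. The second supplies extra room for the tied robots that fall into such a gap.

*(i) Safety.* By (9), the relation $\mu_{l-1}\le\eta_{l-1}$ is an equivalence relation. Let $H$ be one of its classes, and let $i,i'\in H$. If $j\in H$, then $w_{ij}=w_{i'j}=1$. If $j\notin H$, then (9) gives $\mu_{l-1}(i,j)=\mu_{l-1}(i',j)$, and so $w_{ij}=w_{i'j}$.

All members of $H$ therefore use the same nondecreasing functions $S$ and $\Delta$. Their order along axis $l$ is preserved, and their distances do not decrease. Robots in different classes differ by more than $\eta_{l-1}>1$ in an earlier coordinate, which the move leaves unchanged. Hence $\min\{\|p_{ij}\|,1\}$ is nondecreasing for every pair.

*(ii) Length.* The weight $w_{ij}$ vanishes unless $j\in B_{l-1}(i)$. By $(P_{l-1})$, we have $S_i\le N_{l-1}+1+\Theta$. Since $\Psi(y)\le y/N_l+1$, it follows that
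$$0\le\Delta_i\le4(L+2+\Theta)+2\Theta=4L+8+6\Theta .$$

*(iii) Gaps.* Order $H$ along axis $l$. A *cut* is a gap of width at least 2 between successive members of $H$ after the move.

Let $j,j'$ be successive free members of $H$, with $b$ tied members of $H$ between them. From $q_j^l$ to $q_{j'}^l$, the ramp $\sigma_j$ and the ramps of those $b$ robots each rise by 1. In particular, $S$ rises by at least 1. If $\Psi\circ S$ rises by at least $\frac12$, then $\Delta$ rises by at least $2(b+1)$. In that case one of the $b+1$ gaps between $j$ and $j'$ is a cut.

Over $N_l+2$ successive free members, $S$ rises by at least $N_l+1$, so it traverses a whole interval $[tN_l,tN_l+1]$. The interior of this interval contains the $S$-value of at most one free member. Thus $\Psi\circ S$ rises by at least $\frac12$ between some two successive free members, and there is a cut. For $l=k$ we have $\Psi(y)=y$, so there is a cut between any two free members.

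A chain whose steps in the first $l$ coordinates are smaller than $\eta_{l-1}\le2$ stays in one class and crosses none of its cuts. This proves $(P_l)$.

**Step 3: Separating the tied robots.** By $(P_k)$, any two free robots are now at least $\eta_{k-1}>1$ apart. Move robot $i$ by $\sum_j\theta_ju_{ij}$, using the current directions $u_{ij}$. This move has length at most $\Theta$. By Lemma 4, no distance decreases, and every distance involving a tied robot grows by at least 1. The team is now safe, and it stops.

The total duration is
$$1+k(4L+8+6\Theta)+\Theta\le17k\,n^{1/k}+13k^2\frac nm\le13k^2\Big(n^{1/k}+\frac nm\Big).\qquad∎$$

## Appendix B: Proof of Theorem 2

**(a)** The claim is trivial for $r=0$, so let $r\ge1$. Fix $e\in S^{k-1}$, and number the robots so that $e^\top g_1(T)\ge\dots\ge e^\top g_n(T)$. Use (3) with all $\ell_i\ge2d$, which gives safe initial configurations. Take $I_a=\{(a-1)r+1,\dots,ar\}$, which is possible because $mr\le n-1$.

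By Lemma 2, for some solution, $r+1$ consecutive robots stand in single file along $e$ at time $T$. Write $\tilde p_i=p_i(T)-g_i(T)$. For $i<j$ in this file, safety and the chosen numbering give
$$e^\top(\tilde p_j-\tilde p_i)\ge(j-i)d .$$
Hence at most one of these $r+1$ robots has an error smaller than $d/2$. Also, one of the two end robots has an error of at least $rd/2$.

**(b)** The internal state consists of the clock, the stored configuration $q$ and the gains $\theta_j$. Let $\Omega$ be the set of states with $p\in\mathcal C$ in which either the clock is below $T/3$ or all distances exceed $d$. On this open set, the closed loop is piecewise continuous in the clock and locally Lipschitz in the other variables. It is therefore a behavior with unique solutions. The supervisor selects an $a$ given by Lemma 6.

It remains to show that the solution of (8) exists in $\Omega$ for all time. Suppose that its maximal interval is $[T/3,t^*)$ with $t^*<\infty$. Let $A$ be the set of robots whose gain becomes positive before $t^*$. These robots are conflicted, so $|A|\le r$.

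A robot outside $A$ follows its nominal trajectory exactly. Any two such robots stay at least $D$ apart, since otherwise (8) would increase the gain of the one with the larger index.

At a given time, join two robots if their distance is less than $d'$. Each component $\mathcal K$ of this graph contains at most one robot outside $A$. Otherwise, a shortest path between robots outside $A$ would have all its interior vertices in $A$. It would have at most $r+1$ edges, and its ends would be less than $D$ apart.

In particular, $\mathcal K$ has diameter less than $D$. Let $b$ be its member outside $A$ if there is one, and any member otherwise. With $\lambda_{ij}=-\phi'(\|p_{ij}\|)\ge0$, we have $R_i=\sum_{j\ne i}\lambda_{ij}u_{ij}$, and so
$$\sum_{i\in\mathcal K}R_i^\top(p_i-p_b)=\sum_{i<j,\ i,j\in\mathcal K}\lambda_{ij}\|p_{ij}\| .$$
Only members of $A$ contribute to the left side. Summing over the components gives
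$$d\sum_{i<j}\lambda_{ij}\le D\sum_{i\in A}\|R_i\|. \tag{10}$$

The nominal velocities are bounded on $[T/3,t^*]$. By (8) and (10), there is a constant $C$ such that
$$
\begin{aligned}
\dot U&=-\sum_{i<j}\lambda_{ij}u_{ij}^\top(\dot\gamma_i-\dot\gamma_j)-\sum_{i\in A}\theta_i\|R_i\|^2\\
&\le\sum_{i\in A}\big(C\|R_i\|-\theta_i\|R_i\|^2\big).
\end{aligned}
$$
The gains are nondecreasing. Near $t^*$, those of the robots in $A$ therefore exceed some $\theta_*>0$, and $\dot U\le rC^2/(4\theta_*)$.

Hence $U$ is bounded on $[T/3,t^*)$. All distances then stay bounded away from $d$, and the right side of (8) is bounded. The solution extends beyond $t^*$, which is a contradiction.

The team is thus safe for all $t\ge T/3$, and Lemma 6 covers earlier times. At least $n-r$ robots are not conflicted. Each of them has $\theta_i\equiv0$, and so $p_i(t)=\gamma_i(t)=g_i(t)$ for all $t\ge T$. ∎
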